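# Gradient Errors Can Help: Stack-Ordered Asynchronous Learning with Dense Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When lock-free SGD trains a dense model, the weights change while a thread is reading them. Sun (2016) calls the effect *gradient error* and treats it as a harder form of gradient delay. We ask whether it can instead be an advantage, and prove that it can. Let each thread read the weights in one fixed order and write them in the reverse order, at a suitable pace. For linear models with smooth convex losses, this replaces the global smoothness constant in the delay penalty by a single-coordinate constant, up to logarithms. With $d$ features of equal scale, however correlated, the method keeps the guarantee of serial SGD on a number of threads within a polylogarithmic factor of $d$. The errors are essential. On some least-squares problems the method is polynomially faster than every linear-span method with error-free gradients, including accelerated methods with unlimited threads.

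## 1 Introduction

Lock-free stochastic gradient descent (SGD) was first justified by sparsity (Niu et al., 2011). Sun (2016) studied the dense setting under the name *AsynGrad* and distinguished two cases. In the *gradient delay* case, reads and writes are nearly atomic, and gradients are old but correct. In the *gradient error* case, reading is interleaved with computation and writing is slow. A thread then sees only parts of other threads' updates.

The delay case is well understood. Let the objective be convex and $L$-smooth, each sample loss be $q$-smooth, the noise level be $\sigma$, and the initial distance be $R$. With delay $k$, the error after $T$ updates is $O((q+kL)R^2/T+\sigma R/\sqrt T)$ (Arjevani et al., 2020; Stich and Karimireddy, 2020). At low noise, this gives linear speedup only up to $k\approx q/L$, the critical batch size (Ma et al., 2018). For strongly correlated dense features, $q/L$ is a constant. Acceleration does not remove the obstacle: every method whose iterates lie in the span of $k$-delayed gradients has worst-case error $\Omega(k^2LR^2/T^2)$ (Arjevani et al., 2020).

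Later work handles arbitrary delays and worker speeds, still with atomic reads and writes (Mishchenko et al., 2022; Maranjyan, 2026). Work on inconsistent reads bounds their damage (Lian et al., 2015; Mania et al., 2017) or eliminates them (Bäckström et al., 2021). To our knowledge, the opposite question has not been asked:

> *Can AsynGrad learn faster with gradient errors than is possible without them?*

The answer is yes, as Table 1 summarizes. Suppose a thread writes the weights in the reverse of the order in which it read them, like a stack. The last weight read is the first written, so its feedback is almost immediate, although the whole gradient takes as long as before. Dense features spread each direction of high curvature over many weights. Such a direction therefore experiences a distribution of delays, and we choose a distribution that damps oscillations.

**Table 1.** Error after $T$ updates, omitting constants and the term $\sigma R/\sqrt T$. The parameters $b$ and $\Lambda$ are defined in (2). For features in $\{\pm1\}^d$, we have $q=d$ and $b=1$, while $L$ can be as large as $d$.

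| Method | Error | Time |
|---|---|---|
| Serial SGD | $qR^2/T$ | $Td$ |
| Delayed SGD, $k$ threads | $(q+kL)R^2/T$ | $Td/k$ |
| Stack-ordered AsynGrad, $k$ threads | $(q+kb\Lambda^4)R^2/T$ | $Td/k$ |

The closest idea is that of Mitliagkas et al. (2016), who show that geometrically distributed delays act like momentum in expectation. Their reads are consistent, and their short delays come from gradients that finish unusually quickly. Here every gradient takes a full sweep. Coordinate-wise constants also appear in asynchronous coordinate descent, where the admissible parallelism still depends on the coupling between coordinates (Cheung et al., 2018).

Our proof combines three existing tools. They are positive-definite memory kernels (Nohel and Shea, 1976), the multipliers of Zames and Falb (1968) as used in optimization by Lessard et al. (2016), and matrix concentration (Tropp, 2012).

## 2 Stack-Ordered *AsynGrad*: Learning Faster with Gradient Error

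Let the training set $S$ have $m$ samples, and let

$$f(w)=\frac1m\sum_{z\in S}f_z(w),\qquad f_z(w)=\ell_z(A_zw),\qquad A_z\in\mathbb R^{r\times d}.\tag{1}$$

Each $\ell_z$ is convex with a 1-Lipschitz gradient. After scaling, this covers least squares, logistic and softmax regression, and the CRF likelihood. Assume that $f$ has a minimizer $w^*$, and write $f^*=f(w^*)$. With $a_{zj}$ denoting column $j$ of $A_z$, define

$$\begin{gathered}q=\max_z\|A_z\|^2,\qquad \sigma^2=q\,\mathbb E_z\|\nabla\ell_z(A_zw^*)\|^2,\qquad \Lambda=1+\ln(dmr),\\ b=\min\Big\{\max_{z,j}\|a_{zj}\|^2,\ \ r\max_j\mathbb E_z\|a_{zj}\|^2\Big\}.\end{gathered}\tag{2}$$

Matrix norms are spectral. The objective is $L$-smooth with $L=\|\mathbb E_zA_z^\top A_z\|\le q$.

Reading or writing one weight, together with the arithmetic on its column, costs one time unit. A serial update therefore takes $\Theta(d)$ time. For statements about running time, we assume that drawing a sample and evaluating $\nabla\ell_z$ take $O(d/k)$ time.

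### 2.1 The Algorithm

Fix the number of threads $k$, with $2\le k\le d/\Lambda$. Define a distribution $p$ on $\{1,\dots,k-1\}$ by

$$\theta_l=\frac1{k^2}+\frac1{\Lambda l^2},\qquad \tilde p_n=\sum_{l=1}^k\theta_l\,(l-n)_+,\qquad p_n=\frac{\tilde p_n}{Z},\qquad Z=\sum_{n\ge1}\tilde p_n.\tag{3}$$

Before training, give each weight $j$ an independent *lag* $N_j\sim p$. All threads use the same lags throughout. Time is divided into *ticks*, each consisting of a read half followed by a write half.

**Algorithm 1.** Stack-ordered AsynGrad

```
Input: shared weights w = w_0, lags N_1..N_d, learning rate γ, horizon T
Update t = 0,...,T-1 is performed by thread (t mod k):
    draw z uniformly from S;  score ← 0
    for j in order of decreasing N_j:
        read half of tick t - ⌈(N_j-1)/2⌉:    score ← score + w[j] a_zj
    middle of tick t:                         y ← ∇ℓ_z(score)
    for j in the reverse order:
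        write half of tick t + ⌊(N_j-1)/2⌋:   w[j] ← w[j] - γ <a_zj, y>
return ū, the average of the T vectors that were read
```

The update rule is that of AsynGrad; we have only fixed the order and pace of its two loops. An update lasts fewer than $k$ ticks, so $k$ threads suffice. At most one thread touches a given weight in each half tick, so no locks are needed and no write is lost. The average can be accumulated in a second array during the reads.

Update $t$ sees update $t'$ at coordinate $j$ exactly when $t'\le t-N_j$. Let $u_t$ be the vector it reads, and set $w_t=u_t=w_0$ for $t\le0$. Then

$$u_t[j]=w_{t+1-N_j}[j],\qquad s_t=\nabla f_{z_t}(u_t),\qquad w_{t+1}=w_t-\gamma s_t.\tag{4}$$

Thus $u_t$ mixes coordinates from as many as $k-1$ iterates.

### 2.2 Theoretical Analysis

Put $q_k=q+kb\Lambda^4$.

**Theorem 1** (Convergence and convergence rate)**.** *There are absolute constants $c_0\le1$ and $C_0$ such that, with probability at least $1-1/d$ over the lags, the following holds. A tick needs only $O(d/k)$ time. For every $w_0$, every $T\ge1$ and every $0<\gamma\le c_0/q_k$,*

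$$\mathbb Ef(\bar u)-f^*\le\frac{Q}{\gamma T},\qquad \mathbb E\|\bar u-w^*\|^2\le\Big(1+\frac kT\Big)Q,\tag{5}$$

*where the expectations are over the samples and*

$$Q=\|w_0-w^*\|^2+C_0\gamma k\,(f(w_0)-f^*)+C_0\gamma^2\sigma^2T.$$

A short warm-up removes the middle term of $Q$. By a *stage* we mean a run of Algorithm 1 started at the output of the previous run.

**Corollary 2** (Linear speedup)**.** *Assume the event of Theorem 1.*

*(a) Let $\|w_0-w^*\|\le R$, $J=\lceil\log_2k\rceil$, $T\ge kJ^2$ and $\gamma=\min\{c_0/q_k,\ R/(\sigma\sqrt T)\}$. Run stages $i=0,\dots,J$ with rates $2^{i-J}\gamma$. Use $T$ updates in the last stage and $kJ$ in each earlier one. This takes $O(Td/k)$ time and gives*

$$\mathbb Ef(\bar u)-f^*=O\Big(\frac{q_kR^2}{T}+\frac{\sigma R}{\sqrt T}\Big).$$

*(b) If $f$ is $\lambda$-strongly convex, stages with a common rate reach expected error $\epsilon\le f(w_0)-f^*$ within*

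$$O\Big(\Big(\frac{q_k}{\lambda}+\frac{\sigma^2}{\lambda\epsilon}+k\Big)\log\frac{2(f(w_0)-f^*)}{\epsilon}\Big)\ \text{updates.}$$

For $k\le q/(b\Lambda^4)$, part (a) gives the guarantee of serial SGD in an $O(1/k)$ fraction of the time. For features in $\{\pm1\}^d$, this range is $k\le d/\Lambda^4$, whatever their correlations.

The benefit degrades gradually when threads keep time less precisely.

**Corollary 3** (Imprecise timing)**.** *Let $K\ge2$ divide $k$. Draw the lags with $K$ in place of $k$, and let groups of $k/K$ threads share each update slot, using independent samples and atomic additions. Ticks of length $\Theta(d/K)$ then tolerate arbitrary timing errors of up to $d/K$ in every memory access. For update counts divisible by $k/K$, the bounds of Theorem 1 and Corollary 2 hold with $q_k+kL/K$ in place of $q_k$.*

The proofs are in Section 4.

## 3 Comparison on Dense Problems

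We compare gradient error with gradient delay on two problems. Both comparisons are analytical; we report no experiments.

### 3.1 One Sample (The Mechanism)

Let $f(w)=\frac12(\sum_jw[j]-1)^2$, so that $q=L=d$ and $b=1$. By (4), the residual $\rho_t=\sum_ju_t[j]-1$ satisfies

$$\rho_t-\rho_{t-1}=-\gamma\sum_j\rho_{t-N_j}\qquad(t\ge k).$$

If every lag were $k$, this would be delayed gradient descent. It would be asymptotically stable only for $\gamma d<2\sin\frac{\pi}{4k-2}=O(1/k)$ (Levin and May, 1976). With our lags and $k\le d/\Lambda^4$, Theorem 1 allows $\gamma d$ to be a constant.

To see why, multiply the recursion by $\rho_t$ and sum over time. An oscillation of frequency $\omega$ is damped in proportion to $\sum_j\cos(N_j\omega)$. For equal lags this sum can be strongly negative. The same is true for uniform lags, which correspond to a stack order at constant pace. Distribution (3) keeps the sum essentially positive, with enough margin to absorb the randomness of the lags.

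### 3.2 A Chain of Samples (The Errors Are Necessary)

Call a method *delay-limited* if it has these properties:

- It completes no sample gradient before time $d$.
- A gradient completed at time $\tau$ is taken at a point of $w_0+\operatorname{span}\{\text{gradients completed by time }\tau-d\}$.
- Its output lies in $w_0+\operatorname{span}\{\text{completed gradients}\}$.

This is the linear-span model of Arjevani et al. (2020), with delay measured in time. It permits any number of threads, arbitrary learning rates, mini-batches, local steps and momentum.

It also contains every error-free execution of AsynGrad, meaning one in which each update sees any other update either at all coordinates or at none. Indeed, a gradient that is seen everywhere was completed before the reader's first read, and the reader then needs $d$ time units.

**Theorem 4** (Separation)**.** *Let $d$ be a power of two, $2\le k\le d/(1+2\ln d)^4$ and $2\le n\le d$. There is a least-squares problem with $n$ samples, each with at least $d/2$ nonzero features, and with $f^*=0$, such that:*

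*(a) every delay-limited method has error at least $1/(2n^2)$ at all times before $nd$;*

*(b) on the event of Theorem 1, stack-ordered AsynGrad with $k$ threads reaches expected error $O(n/(k\log^2k))$ in time $O(d\log^2k)$.*

For large $k$, take $n$ to be a small constant times $k^{1/3}$. Error $1/(4n^2)$ then takes $O(d\log^2k)$ time with gradient errors and $\Omega(dk^{1/3})$ time without them. The ratio can reach $d^{1/3}/\operatorname{polylog}d$. Alternatively, take $n$ to be a large constant times $\log^2k$. In the same running time, the two errors are then $O(1/k)$ and $\Omega(1/\log^4k)$.

## 4 Proof

We first establish the properties of the lags. We then derive a summed recursion formula and bound its error term. Below, $c$ and $C$ denote positive absolute constants that may change between lines. For $\omega\in[-\pi,\pi]$, put

$$\zeta=e^{i\omega},\qquad W=1+k|\omega|,\qquad \nu=\frac{k}{\Lambda W},$$

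and let $\int$ denote the average over $\omega$. Since $\Lambda\ge1+\ln k$ and $k\ge2$,

$$\sum_{l\le k}\frac1l\le\Lambda,\qquad \int\nu\le C,\qquad \nu\ge\frac1{4\Lambda}.\tag{6}$$

### 4.1 The Lags

**Lemma 1.** *The sequence $p_n$ is nonincreasing, and $p_n\le16/k$. Its transform $P=\sum_np_n\zeta^n$ satisfies*

$$|P|\le\frac CW,\qquad \operatorname{Re}P\ge c\Big(\frac1{W^2}+\frac1{\Lambda W}\Big)-\frac8k.$$

*Proof.* Monotonicity is clear from (3). We have $\tilde p_0=\sum_ll\theta_l\le2$ and $Z=\sum_l\theta_l\,l(l-1)/2\in[k/8,k]$. Hence $p_n\le16/k$. Summation by parts gives $|P|\le p_1/|\sin(\omega/2)|$. Together with $|P|\le1$, this proves the first bound.

Fejér's identity gives

$$\tilde p_0+2Z\operatorname{Re}P=\sum_{l=1}^k\theta_l\frac{1-\cos l\omega}{1-\cos\omega}.\tag{7}$$

We use $2x^2/\pi^2\le1-\cos x\le x^2/2$ for $|x|\le\pi$. If $k|\omega|\le\pi$, each fraction in (7) is at least $4l^2/\pi^2$, so the sum is at least $ck$. If $k|\omega|>\pi$, then

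$$\sum_{l\le k}(1-\cos l\omega)\ge k-\frac{\pi}{2|\omega|}\ge\frac k2,\qquad \sum_{l\le k}\frac{1-\cos l\omega}{l^2}\ge\Big\lfloor\frac\pi{|\omega|}\Big\rfloor\frac{2\omega^2}{\pi^2}\ge\frac{|\omega|}\pi.\tag{8}$$

In this case (7) is at least $1/(k\omega^2)+2/(\pi\Lambda|\omega|)$. In both cases it is at least $ck(W^{-2}+(\Lambda W)^{-1})$. Subtract $\tilde p_0$ and divide by $2Z$. □

For an absolute constant $B$, chosen in the next lemma, define

$$\alpha_n=\frac{k}{\Lambda^2n^2}+Bk\,\mathbf 1[n=1],\qquad M=1+\sum_{n=1}^k\alpha_n(1-\zeta^n),$$

$$\Psi_N=\frac{M\zeta^N-\zeta}{1-\zeta}=-\sum_{l=1}^{N-1}\zeta^l+\zeta^N\sum_{n=1}^k\alpha_n(1+\zeta+\dots+\zeta^{n-1}).\tag{9}$$

By (6), $\sum_nn\alpha_n\le(B+1)k$. For $1\le N<k$, the polynomial $\Psi_N$ therefore has degree at most $2k$, no constant term, and absolute coefficient sum at most $(B+2)k$. Let $\mu=\mathbb E_{N\sim p}\operatorname{Re}\Psi_N$.

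**Lemma 2.** *We have $\operatorname{Re}M\ge cW/\Lambda^2$. If $B$ is large enough, then $\mu\ge\nu-8B$.*

*Proof.* Always $\operatorname{Re}M\ge1$. For $k|\omega|>\pi$, (8) also gives $\operatorname{Re}M\ge k|\omega|/(\pi\Lambda^2)$. This proves the first claim.

For the second, we treat the parts of (9) separately. Since

$$\sum_{l=1}^{N-1}\cos l\omega=-\frac12+\frac{\sin((N-\frac12)\omega)}{2\sin(\omega/2)},$$

the expectation of this sum is at most $\min\{k,\ |P|/|2\sin(\omega/2)|\}\le Ck/W^2$. The terms $k/(\Lambda^2n^2)$ of $\alpha_n$ contribute at most $|P|k/\Lambda\le C\nu$ in absolute value. The remaining term is $Bk\operatorname{Re}P$. By Lemma 1,

$$\mu\ge(cB-C)\Big(\frac k{W^2}+\nu\Big)-8B,$$

where $c$ and $C$ do not depend on $B$. Choose $B$ with $cB-C\ge1$. □

Let $A\in\mathbb R^{mr\times d}$ be obtained by stacking the matrices $A_z/\sqrt m$. Then $\|A\|^2=L\le q$, and the columns $h_j$ of $A$ satisfy $\|h_j\|^2\le b$. Put

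$$Y_j=\operatorname{Re}\Psi_{N_j}-\mu,\qquad Y=\operatorname{diag}(Y_1,\dots,Y_d),\qquad \beta=bk\Lambda^2W.$$

At each frequency, the $Y_j$ are independent, centered and bounded by $D=2(B+2)k$. As functions of $\omega$, they are $2kD$-Lipschitz and satisfy $\int Y_j=0$.

**Lemma 3.** *With probability at least $1-1/d$, each lag value is assigned to at most $32d/k$ weights, and for all $\omega$ and all $z\in S$,*

$$A\Big(Y+\frac\nu2I\Big)A^\top\succeq-C\beta I,\qquad \|AYA_z^\top\|^2\le Ck^2bq\Lambda.\tag{10}$$

*Proof.* The number of weights with a given lag is binomial with mean at most $16d/k$. It exceeds $32d/k$ with probability at most $e^{-16d/(3k)}\le e^{-5\Lambda}$.

We use two results of Tropp (2012, Theorems 3.6 and 1.3) on independent symmetric $n\times n$ random matrices $X_j$:

1. For $\eta>0$, $\Pr[\lambda_{\max}(\sum X_j)\ge x]\le e^{-\eta x}\operatorname{tr}\exp(\sum\log\mathbb Ee^{\eta X_j})$.
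2. If $\mathbb EX_j=0$ and $X_j^2\preceq U_j$ for fixed matrices $U_j$, then $\Pr[\lambda_{\max}(\sum X_j)\ge x]\le n\exp(-x^2/(8\|\sum U_j\|))$.

Fix $\omega$. Take $X_j=-(Y_j+\nu/4)h_jh_j^\top$ and $\eta=\nu/(2D^2b)$. Hoeffding's lemma gives

$$\mathbb Ee^{-\eta(Y_j+\nu/4)\|h_j\|^2}\le\exp\big(\eta^2D^2\|h_j\|^4/2-\eta\nu\|h_j\|^2/4\big)\le1.$$

As $X_j$ is a multiple of a fixed rank-one matrix, $\mathbb Ee^{\eta X_j}\preceq I$. For any constant $C'$, the first result with $x=C'\Lambda/\eta=O(\beta)$ shows that

$$A\Big(Y+\frac\nu4I\Big)A^\top\succeq-O(\beta)I,\tag{11}$$

except with probability $mr\,e^{-C'\Lambda}$.

Next, $AYA_z^\top=\sum_jY_jh_ja_{zj}^\top$. Apply the second result to the symmetric dilations of these summands, with

$$U_j=D^2\operatorname{diag}\big(\|a_{zj}\|^2h_jh_j^\top,\ \|h_j\|^2a_{zj}a_{zj}^\top\big).$$

The second block of $\sum U_j/D^2$ has norm at most $b\|A_z\|^2\le bq$. The first has norm at most $q\max_j\|a_{zj}\|^2$. Taking its trace also bounds it by $rq\max_j\|h_j\|^2$. Thus $\|\sum U_j\|\le D^2bq$. The second inequality of (10), with a suitable $C$, therefore fails with probability at most $2mr\,e^{-C'\Lambda}$.

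Take a union bound over the lag values, the samples, and a frequency grid of mesh $c/(k^2d)$. The grid has $O(d^3)$ points, so a large $C'$ makes the total failure probability at most $1/d$.

Finally, let $\omega'$ be the grid point nearest to an arbitrary $\omega$. For small $c$, the values of $W$ at the two points differ by a factor of at most $3/2$, and

$$|Y_j(\omega)-Y_j(\omega')|\le\frac1{32d}\le\frac{\nu(\omega)}8.$$

Hence $Y_j(\omega)+\nu(\omega)/2\ge Y_j(\omega')+\nu(\omega')/4$, and (11) gives the first inequality of (10). Since $\|A\|^2\le db$, the matrix $AYA_z^\top$ changes by at most $\sqrt{bq}$ in norm between the two points. This gives the second. □

From now on, fix lags satisfying Lemma 3. In a half tick, a thread handles at most two lag values. A tick therefore needs $O(d/k)$ time.

### 4.2 Recursion Formula

Let $e(w)$ be obtained by stacking the vectors $(\nabla\ell_z(A_zw)-\nabla\ell_z(A_zw^*))/\sqrt m$. Then $\nabla f(w)=A^\top e(w)$. The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), applied to each $\ell_z$, gives

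$$\langle\nabla f(w),w-w'\rangle\ge f(w)-f(w')+\tfrac12\|e(w)-e(w')\|^2.\tag{12}$$

Write $F_t=f(u_t)-f^*$ and $x_t=w_t-w^*$. For $0\le t<T$, put

$$g_t=\nabla f(u_t),\qquad e_t=e(u_t),\qquad \xi_t=s_t-g_t.$$

Extend $g,e,\xi,s$ by zero outside this range, and use hats for transforms, as in $\hat e=\sum_te_t\zeta^t$. Sums over $t$ run from $0$ to $T-1$ unless indicated otherwise. Taking $w=w^*$ in (12) gives $\frac12\|e_t\|^2\le F_t$.

For every $n\ge1$, we claim that

$$\sum_t\langle g_t,u_t-u_{t-n}\rangle\ge\frac14\sum_{t\in\mathbb Z}\|e_t-e_{t-n}\|^2-2nF_0.\tag{13}$$

Apply (12) to each term on the left. The function values telescope to at least $\sum_{\max(0,T-n)\le t<T}F_t-nF_0$. These last values $F_t\ge\frac12\|e_t\|^2$ cover the terms on the right with index at least $T$. The terms with $n\le t<T$ are supplied directly by (12). For $0\le t<\min(n,T)$, (12) supplies $\frac12\|e_t-e_0\|^2\ge\frac14\|e_t\|^2-F_0$. This proves (13).

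Now define

$$v_t=u_t-w^*+\sum_{n=1}^k\alpha_n(u_t-u_{t-n}).$$

Combine (12) at $w'=w^*$ with (13) and Parseval's identity:

$$\sum_t\langle g_t,v_t\rangle\ge\sum_tF_t+\frac12\int\operatorname{Re}M\,\|\hat e\|^2-2(B+1)kF_0.\tag{14}$$

By (4), the formal generating series of $u_t[j]-w_0[j]$ is $-\gamma\zeta^{N_j}\hat s[j]/(1-\zeta)$. That of $w_t[j]-w_0[j]$ is $-\gamma\zeta\hat s[j]/(1-\zeta)$. Definition (9) therefore gives

$$v_t=x_t-\gamma(\Psi s)_t,$$

where $\Psi$ convolves coordinate $j$ with the coefficients of $\Psi_{N_j}$.

The vectors $u_t$, $x_t$ and $(\Psi s)_t$ depend only on $z_0,\dots,z_{t-1}$. For the last one, this holds because $\Psi_N$ has no constant term. Thus $\xi_t$ is a martingale difference, and $\mathbb E\langle g_t,v_t\rangle=\mathbb E\langle s_t,v_t\rangle$. Expanding $\|x_{t+1}\|^2=\|x_t-\gamma s_t\|^2$ and using Parseval's identity again, we obtain

$$\mathbb E\sum_t\langle g_t,v_t\rangle=\frac{\|x_0\|^2-\mathbb E\|x_T\|^2}{2\gamma}+\frac\gamma2\sum_t\mathbb E\|s_t\|^2-\gamma\,\mathbb E\int\hat s^*(\mu I+Y)\hat s.\tag{15}$$

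The last term contains the effect of the gradient errors. We need only bound its integral from below.

### 4.3 Bounds

Write $s_t=A_{z_t}^\top y_t$, where $y_t=\nabla\ell_{z_t}(A_{z_t}u_t)$, and put

$$V=q\sum_t\mathbb E\|y_t\|^2\le2\sigma^2T+2q\sum_t\mathbb E\|e_t\|^2\le2\sigma^2T+4q\sum_t\mathbb EF_t.\tag{16}$$

For any fixed real matrix $U$, orthogonality of martingale differences gives

$$\mathbb E\|U\hat\xi\|^2=\sum_t\mathbb E\|U\xi_t\|^2\le\sum_t\mathbb E\|Us_t\|^2.$$

With (10), this yields, at every frequency,

$$\sum_t\mathbb E\|s_t\|^2\le V,\qquad \mathbb E\|\hat\xi\|^2\le V,\qquad \frac{\mathbb E\|AY\hat\xi\|^2}{\beta}\le\frac{Ck^2b\Lambda V}{\beta}=C\nu V.\tag{17}$$

Moreover, $\mathbb E|\hat\xi[j]|^2$ does not depend on $\omega$, and $\int Y_j=0$. Hence

$$\mathbb E\int\hat\xi^*Y\hat\xi=0.\tag{18}$$

We have $\hat s=\hat g+\hat\xi$, $\hat g=A^\top\hat e$ and $\|\hat s\|^2\ge\frac12\|\hat g\|^2-\|\hat\xi\|^2$. Lemmas 2 and 3 give

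$$\begin{aligned}\hat s^*(\mu I+Y)\hat s&\ge-8B\|\hat s\|^2-\nu\|\hat\xi\|^2+\hat\xi^*Y\hat\xi+\hat g^*\Big(Y+\frac\nu2I\Big)\hat g-2\|\hat e\|\,\|AY\hat\xi\|\\&\ge-8B\|\hat s\|^2-\nu\|\hat\xi\|^2+\hat\xi^*Y\hat\xi-C\beta\|\hat e\|^2-\frac{\|AY\hat\xi\|^2}{\beta}.\end{aligned}$$

Lemma 2 also gives $\beta\le Cbk\Lambda^4\operatorname{Re}M$. Integrating and using (6), (17) and (18), we find

$$\mathbb E\int\hat s^*(\mu I+Y)\hat s\ge-CV-Cbk\Lambda^4\,\mathbb E\int\operatorname{Re}M\,\|\hat e\|^2.\tag{19}$$

Combine (14), (15) and (19). Since $\gamma bk\Lambda^4\le c_0$, for small $c_0$ the integral in (14) absorbs the one from (19). What remains is

$$\sum_t\mathbb EF_t+\frac{\mathbb E\|x_T\|^2}{2\gamma}\le\frac{\|x_0\|^2}{2\gamma}+CkF_0+C\gamma V.$$

Insert (16) and use $\gamma q\le c_0$ to absorb its last term into half of the sum on the left. For every $T\ge1$,

$$\gamma\sum_t\mathbb EF_t+\mathbb E\|x_T\|^2\le\|x_0\|^2+C_0\gamma kF_0+C_0\gamma^2\sigma^2T=Q.\tag{20}$$

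Jensen's inequality gives the first bound in (5). For the second, (4) gives

$$\|\bar u-w^*\|^2\le\frac1T\sum_j\sum_tx_{t+1-N_j}[j]^2\le\frac1T\Big(k\|x_0\|^2+\sum_t\|x_t\|^2\Big).$$

Applying (20) at each shorter horizon shows that $\mathbb E\|x_t\|^2\le Q$ for all $t\le T$. This proves Theorem 1. □

### 4.4 Consequences

**Proof of Corollary 2.** (a) Let $\gamma_i$ and $T_i$ be the rate and length of stage $i$, and let $Q_i$ be the expectation of its $Q$. Since $\gamma_0k\le\gamma\le1/q$ and $f(w_0)-f^*\le qR^2/2$,

$$Q_0\le CR^2+C_0\gamma^2\sigma^2T_0.$$

For $i<J$, we have $\gamma_{i+1}=2\gamma_i$ and $k/T_i=1/J$. The two bounds in (5) give

$$Q_{i+1}\le\Big(1+\frac{1+2C_0}{J}\Big)Q_i+C_0\gamma^2\sigma^2T_{i+1}.$$

As $\sum_iT_i\le2T$, it follows that $Q_J\le C(R^2+\gamma^2\sigma^2T)$. The final error is at most $Q_J/(\gamma T)$, which is the stated bound. Stage $i$ takes $O(T_i+k)$ ticks, so the total time is $O(Td/k)$.

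(b) Use stages of length $\lceil4/(\gamma\lambda)+2C_0k\rceil$. Since $\|x_0\|^2\le2F_0/\lambda$, a stage turns error $F_0$ into expected error at most $F_0/2+C_0\gamma\sigma^2$. Take $\gamma=\min\{c_0/q_k,\ \epsilon/(4C_0\sigma^2)\}$ and run $\lceil\log_2(2(f(w_0)-f^*)/\epsilon)\rceil$ stages. □

**Proof of Corollary 3.** The order of accesses within a half tick does not matter. Idle gaps of length $3d/K$ between half ticks therefore make the timing errors harmless.

Let $G=k/K$. Recursion (4) holds for $T/G$ slots with rate $\gamma'=G\gamma$, where $s_t$ is now the average of $G$ conditionally independent sample gradients. Use $K$ in place of $k$ in Lemmas 1–3, and define $V$ from one sample per slot. Averaging divides the two noise bounds in (17) by $G$. Since $\|g_t\|^2\le L\|e_t\|^2\le2LF_t$, all of (17) holds with $V/G+2L\sum_t\mathbb EF_t$ in place of $V$.

The proof therefore applies whenever $\gamma'(q/G+L+Kb\Lambda^4)\le c_0$. This is the condition $\gamma(q_k+kL/K)\le c_0$. Finally, $\gamma'K=\gamma k$, $\gamma'(T/G)=\gamma T$ and $\gamma'^2(\sigma^2/G)(T/G)=\gamma^2\sigma^2T$. Thus (5) is unchanged, and so is the proof of Corollary 2. □

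**Proof of Theorem 4.** We use a dense rotation of the chain quadratic of Nesterov (2004). Let $\phi_1,\dots,\phi_n\in\{\pm1\}^d$ be distinct rows of a Hadamard matrix, let $\phi_0=0$ and $w_0=0$, and put

$$f_i(w)=\tfrac12\big(\langle\phi_i-\phi_{i-1},w\rangle-\mathbf 1[i=1]\big)^2,\qquad i=1,\dots,n.$$

Every loss vanishes at $w^*=\frac1d\sum_i\phi_i$. Hence $\sigma=0$, $R^2=n/d$, $q=2d$ and $b\le4$. The assumption on $k$ gives $q_k\le6d$. Corollary 2(a) with $T=kJ^2$ proves (b).

At a point of $\operatorname{span}(\phi_1,\dots,\phi_l)$ with $l<n$, every sample gradient lies in $\operatorname{span}(\phi_1,\dots,\phi_{l+1})$. By induction, the gradients that a delay-limited method completes before time $(l+1)d$ lie in $\operatorname{span}(\phi_1,\dots,\phi_l)$. Before time $nd$, its output $w$ therefore satisfies $\langle\phi_n,w\rangle=0$. The $n$ residuals then sum to $-1$, and the Cauchy–Schwarz inequality gives $f(w)\ge1/(2n^2)$. This proves (a). □

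## 5 Conclusions

Gradient errors can be useful. With a paced stack order, partially visible updates give dense linear models fast feedback. AsynGrad then scales far beyond the critical batch size, and it can outrun every delay-limited method by a polynomial factor.

The result needs a designed schedule. An adversarial scheduler could impose pure delay, and the known lower bounds would apply again. The comparison also concerns methods that keep each sample on one thread, and excludes those that split a sample among threads and synchronize its partial scores. We have not optimized the constants or the factor $\Lambda^4$, and we make no claim about small machines. Backpropagation visits layers in stack order too, but whether the same benefit extends to neural networks remains open.
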